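# Logarithmic rates for the cumulant M-estimator of a Lévy-driven Ornstein–Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

The cumulant M-estimator of Jongbloed, van der Meulen and van der Vaart is a consistent estimator of the canonical function of an Ornstein–Uhlenbeck process driven by a subordinator. We show that, with a fixed compactly supported weight, it converges very slowly. Suppose that the driving process has an exponential moment, and that the canonical function has negative derivative on a set of positive measure where it lies below the envelope. Then, with probability tending to one, the error is at least $c/\log n$. The fitted distribution function converges at no polynomial rate. For compound Poisson drivers with bounded jumps and a fixed sampling interval, the exact rate under these conditions is $\log\log n/\log n$. The bounds hold at each fixed truth. They rest on a count of the jumps of the estimator and on a deterministic lemma about negative sample cumulants.

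*Keywords:* empirical cumulant function; Lévy process; rate of convergence; self-decomposability; self-regularization; support-reduction algorithm

## 1. Introduction

Let $Z$ be a driftless subordinator with Lévy measure $\rho_0$, and let $X$ be a stationary solution of
$$dX(t)=-\lambda X(t)\,dt+dZ(\lambda t).$$
The marginal law $\pi_0$ of this Ornstein–Uhlenbeck (OU) process has characteristic function $\psi_0=\exp(Lk_0)$, where $k_0(x)=\rho_0(x,\infty)$ is the *canonical function* and
$$Lk(t)=\int_0^\infty(e^{itx}-1)\frac{k(x)}x\,dx; \tag{1.1}$$
see Sato (1999, Section 17). Such processes serve as models for volatility (Barndorff-Nielsen and Shephard 2001) and for storage.

Jongbloed, van der Meulen and van der Vaart (2005), henceforth JMV, estimate $k_0$ from $n$ observations by a projection. They fit $Lk$ to the logarithm of the empirical characteristic function by least squares with a compactly supported weight. The fit is over all decreasing $k$ below a given envelope. They prove that this *cumulant M-estimator* $\hat k_n$ is consistent in a weighted $L^1$-norm $\|\cdot\|_\mu$, and that the associated distribution function $\hat F_n$ is uniformly consistent. We ask how far these two statements can be strengthened.

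Fix the weight. Assume that $Z$ has an exponential moment, and that $\rho_0$ has an absolutely continuous component in the region where $k_0$ is below the envelope. We prove that, for each $\varepsilon>0$, with probability tending to one,
$$\|\hat k_n-k_0\|_\mu\ge\frac c{\log n},\qquad \|\hat F_n-F_0\|_\infty\ge n^{-\varepsilon}. \tag{1.2}$$
This holds under all three sampling schemes of JMV. In particular, for independent data the projection turns the $\sqrt n$-consistent empirical distribution function into an estimator with no polynomial rate.

The first bound in (1.2) cannot in general be improved by more than a factor $\log\log n$. Suppose in addition that $Z$ has bounded jumps, that $\int x^{-1/2}k_0(x)\,dx<\infty$, and that the sampling interval is fixed or the data are independent. Then we obtain the exact order
$$\|\hat k_n-k_0\|_\mu\asymp\frac{\log\log n}{\log n}. \tag{1.3}$$

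To our knowledge, neither upper nor lower bounds on the rate of $\hat k_n$ were available. Existing results might suggest a better performance than (1.2). In parametric submodels the same criterion gives $\sqrt n$-consistent estimators (Jongbloed and van der Meulen 2006). For compound Poisson drivers, spectral estimators reach polynomial rates under smoothness conditions (Ilhe *et al.* 2015; Kurisu 2019). Logarithmic lower bounds for Lévy measures, such as those of Neumann and Reiß (2009), are minimax bounds caused by rapid decay of the characteristic function. By contrast, (1.2) concerns one estimator at one distribution, which may be a gamma law. No testing argument can give such a bound.

The cause of (1.2) is that $\hat k_n$ has very few jumps. The closest earlier result is that of Polyanskiy and Wu (2020). They show that the maximum likelihood estimator of a subgaussian mixing distribution in a normal mixture has $O(\log n)$ atoms; see also Han *et al.* (2026). Like them, and following Lindsay (1983), we count the zeros of the function that appears in the optimality conditions. In their setting that function comes from a positive combination of kernels, which gives direct control of its size. Here it is the Fourier transform of a signed residual, and it would vanish identically if the data could be fitted exactly. Our main task is therefore to bound the distance from the empirical cumulant function to the model *from below*.

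Section 2 contains the conditions and two tools. Section 3 gives a deterministic bound on the number of jumps (Theorem 3.1), from which (1.2) is derived in Section 4 (Theorem 4.1). Upper bounds are proved in Section 5, and the exact rate in Section 6 (Theorem 6.1). Section 7 treats examples, the discretized estimator and slowly growing weights. One routine proof is left to the Appendix.

## 2. Preliminaries

### 2.1. The estimator and the conditions

Let $\mu(dx)=\min(1,1/x)\,dx$ and $\|k\|_\mu=\int|k|\,d\mu$. Let $K$ be the cone of non-negative, decreasing, right-continuous functions on $(0,\infty)$ with $\|k\|_\mu<\infty$. For $k\in K$, define measures $\rho_k$ and $\nu_k$ by $\rho_k(x,\infty)=k(x)$ and $\nu_k(dx)=x^{-1}k(x)\,dx$. Let $F_k$ be the distribution function with characteristic function $\exp(Lk)$.

Fix an envelope $k_R\in K$ and put $K_R=\{k\in K:k\le k_R\}$. Throughout, $k_0\in K_R$ and $k_0\ne0$. We write $g_0$, $\nu_0$, $F_0$ for $Lk_0$, $\nu_{k_0}$, $F_{k_0}$.

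Let $\tilde\psi_n(t)=n^{-1}\sum_{j=1}^ne^{itX_j}$, and let $\tilde g_n$ be its continuous logarithm with $\tilde g_n(0)=0$. We use the following conditions.

**(S)** Each of $X_1,\dots,X_n$ has law $\pi_0$, and $\tilde\psi_n(t)\to\psi_0(t)$ in probability for all $t\in\mathbb R$. The variables may depend on $n$.

**(S′)** $(X_j)$ is stationary with marginal $\pi_0$, and $X_j=\theta X_{j-1}+W_j$ with i.i.d. innovations $W_j\ge0$ and a fixed $\theta\in[0,1)$.

**(E)** $\int_0^\infty e^{4\delta x}k_0(x)\,dx<\infty$ for some $\delta\in(0,1]$.

**(D)** The set $\{x:k_0'(x)<0,\ k_0(x)<k_R(x)\}$ has positive Lebesgue measure.

Condition (S′) covers the OU process sampled at a fixed interval $\Delta$, with $\theta=e^{-\lambda\Delta}$, and i.i.d. data, with $\theta=0$. It implies (S), which also holds if $\Delta_n\to0$ and $n\Delta_n\to\infty$; see the Appendix.

The weight $w$ is even and non-negative. For some $T\ge1$, $w_0>0$ and $0<\tau\le\delta/e$, it satisfies
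$$w=0\text{ outside }[-T,T],\qquad \int w\le2T,\qquad w\ge w_0\text{ on }[-2\tau,2\tau]. \tag{2.1}$$
Every integrable, compactly supported weight that is bounded away from zero near the origin qualifies. In asymptotic statements $w$ is fixed, except in Section 7.3.

With $\langle f,g\rangle_w=\Re\int f\bar g\,w$, the cumulant M-estimator is
$$\hat k_n=\operatorname*{argmin}_{k\in K_R}\|Lk-\tilde g_n\|_w,\qquad \hat F_n=F_{\hat k_n}.$$
It exists and is unique whenever $\tilde g_n$ exists on $[-T,T]$ (JMV, Theorem 4.5). By convexity, the residual $r=\tilde g_n-L\hat k_n$ satisfies
$$\langle r,Lk-L\hat k_n\rangle_w\le0,\qquad k\in K_R. \tag{2.2}$$

Let $N(k,b)$ be the number of points $x\in(0,b]$ in the support of $\rho_k$ with $k(x-)<k_R(x)$. When finite, it is the number of jumps of $k$ in $(0,b]$ at which the envelope is inactive.

We write w.h.p. for "with probability tending to one". The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the data.

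### 2.2. The empirical cumulant function at complex arguments

Under (E), $g_0$ is analytic for $|\Im z|<4\delta$. Put
$$\xi(z)=\tilde\psi_n(z)/\psi_0(z)-1,\qquad \Omega_T=\{z:|\Re z|\le2T,\ |\Im z|\le\delta\}.$$
If $|\xi|\le1/2$ on $\Omega_T$, then $\tilde g_n=g_0+\log(1+\xi)$ is analytic there.

**Lemma 2.1.** *Assume* (E).

(i) *Under* (S), *$\sup_{\Omega_T}|\xi|\to0$ in probability, and $\max_jX_j\ge\max(1,4\bar X_n)$ w.h.p.*

(ii) *Under* (S′), *$\sup_{\Omega_T}|\xi|=O_P(n^{-1/2})$. For $|\Im z|\le2\delta$,*
$$nE|\xi(z)|^2=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\Re\big(e^{\gamma_{|j|}(z)}-1\big),\qquad \gamma_j(z)=\int(e^{i\theta^jzx}-1)\overline{(e^{izx}-1)}\,\nu_0(dx). \tag{2.3}$$

(iii) *Under* (S′), *if $k_0$ is bounded, then $E\sup_{\Omega_T}|\xi|^2\le CT^C/n$ for all $T\ge1$.*

This is proved in the Appendix.

### 2.3. Band-limited test functions

We wish to read off moments of $\nu_k$ from the values of $Lk$ near zero. Since these moments need not be finite, we insert a cut-off. For an integer $q\ge2$, put $h=\tau/(4q)$, $p(x)=(\sin(hx)/(hx))^2$ and
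$$\chi_q(x)=\sum_{j=q}^{2q}\binom{2q}jp(x)^j(1-p(x))^{2q-j}.$$
Binomial tails are a familiar source of flat polynomials; compare Daubechies (1988).

Clearly $0\le\chi_q\le1$, and $\chi_q$ decreases on $[0,\pi/h]$. A union bound gives
$$\chi_q(x)\le\Big(\frac2{hx}\Big)^{2q},\qquad 1-\chi_q(x)\le4^q\Big(\frac{h^2x^2}3\Big)^{q+1}. \tag{2.4}$$

**Lemma 2.2.** *For $0\le j\le q$ there is a function $v_j$, supported in $[-\tau,\tau]$, such that*
$$\|v_j\|_1\le\|v_j\|_2\le(8q/\tau)^{j+1},\qquad \int(it)^lv_j(t)\,dt=j!\,\mathbf 1_{\{l=j\}}\quad(0\le l\le2q).$$
*Moreover, for $k\in K$, $s\in\mathbb R$ and $j\ge1$,*
$$\int Lk(s+t)v_j(t)\,dt=\int e^{isx}x^j\chi_q(x)\,\nu_k(dx),\qquad \int Lk(t)v_0(t)\,dt=-\int(1-\chi_q)\,d\nu_k. \tag{2.5}$$

**Proof.** The function $x^j\chi_q(x)$ is entire of exponential type at most $4qh=\tau$. By (2.4), its squared $L^2(\mathbb R)$-norm is at most $4(2/h)^{2j+1}$. The Paley–Wiener and Plancherel theorems give $x^j\chi_q(x)=\int e^{itx}v_j(t)\,dt$ with the stated support and norms. Since $\chi_q(x)=1+O(x^{2q+2})$, differentiation at zero gives the moments of $v_j$. Fubini's theorem gives (2.5). □

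We also fix the probability density $\kappa(x)\propto(\sin(x/4)/x)^4$ and write $\kappa_U(x)=U\kappa(Ux)$. The Fourier transform of $\kappa_U$ vanishes outside $[-U,U]$, and $\int|x|\kappa_U(x)\,dx=C/U$.

## 3. A bound for the number of jumps

Nothing in this section is random. Its main result is the following.

**Theorem 3.1.** *Let $n\ge21$, and let $X_1,\dots,X_n\ge0$ satisfy $\max_jX_j\ge\max(1,4\bar X_n)$. Suppose that $\tilde g_n$ extends analytically to $\Omega_T$, with $|\tilde g_n|\le n$ there. Then, for every $b>0$,*
$$N(\hat k_n,b)\le C\,T\log(eT)\log n,$$
*where $C$ depends only on $b$, $\delta$, $\tau$ and $w_0$.*

We first show that many jumps force a small residual. For a function $\eta$ on $[-T,T]$, let $\|\eta\|_\infty$ be its uniform norm there. Let $E_D(\eta)$ be its uniform distance to the polynomials of degree at most $D$.

**Lemma 3.2.** *Suppose that $N(\hat k_n,b)\ge2D$ for an integer $D\ge1$. Let $k\in K_R$ and $\eta=\tilde g_n-Lk$. Then, with $C$ depending only on $b$,*
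$$\|r\|_w\le\sqrt{2T}\,\big\{2E_D(\eta)+(CT/D)^D\|\eta\|_\infty\big\}. \tag{3.1}$$

**Proof.** Define the smooth real functions
$$\Phi(x)=\langle r,e^{ix\cdot}-1\rangle_w,\qquad \Lambda(x)=\langle r,L\mathbf 1_{(0,x)}\rangle_w=\int_0^x\frac{\Phi(y)}y\,dy.$$
Write $\hat\rho=\rho_{\hat k_n}$, and let $x_0$ be a point counted by $N(\hat k_n,b)$. There is an interval $I=(a_1,a_2)$ containing $x_0$ with $\hat k_n(a_1)<k_R(a_2)$. Moving all the mass of $\hat\rho$ in $I$ to a single point $x\in I$ therefore produces an element of $K_R$. By (2.2),
$$\hat\rho(I)\Lambda(x)\le\int_I\Lambda\,d\hat\rho,\qquad x\in I.$$
Hence $\Lambda$ attains its maximum over $I$ at every support point of $\hat\rho$ in $I$, and $\Phi(x_0)=0$.

Thus $\Phi$ has at least $2D$ zeros in $[0,b]$. By Rolle's theorem, $\Phi^{(j)}$ has at least $D$ zeros there for each $j\le D$. The remainder formula for Lagrange interpolation and the Cauchy–Schwarz inequality give
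$$|\langle r,(it)^j\rangle_w|=|\Phi^{(j)}(0)|\le\frac{b^D}{D!}\sup_{[0,b]}|\Phi^{(j+D)}|\le\sqrt{2T}\,\|r\|_w\,T^j\frac{(bT)^D}{D!},\qquad1\le j\le D. \tag{3.2}$$

We have $\eta(0)=0$ and $\eta(-t)=\overline{\eta(t)}$. Symmetrizing a best approximant and removing its constant term yields a polynomial $P(t)=\sum_{j=1}^Dp_j(it)^j$ with real $p_j$ and $\|\eta-P\|_\infty\le2E_D(\eta)$. In particular, $\|P\|_\infty\le3\|\eta\|_\infty$. By Bernstein's growth inequality, $|P|\le(1+\sqrt2)^D\|P\|_\infty$ on the circle $|z|=T$. Hence $|p_j|T^j\le3^{D+1}\|\eta\|_\infty$.

Finally, (2.2) gives
$$\|r\|_w^2\le\langle r,\eta\rangle_w=\langle r,\eta-P\rangle_w+\sum_{j=1}^Dp_j\langle r,(it)^j\rangle_w.$$
Inserting (3.2) proves (3.1). □

An infinitely divisible law on $[0,\infty)$ has no negative cumulants. The next lemma shows that a sample whose maximum is at least four times its mean has one of order $O(\log n)$. It also ties the size of that cumulant to a radius of analyticity, and both facts will be needed.

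**Lemma 3.3.** *Let $X_1,\dots,X_n\ge0$ have maximum $M>0$ and mean at most $M/4$. Suppose that $m=\lceil\log n\rceil\ge4$, and put $J=144m$. Write $\varphi(s)=n^{-1}\sum_je^{sX_j}$ and $\log\varphi(s)=\sum_{l\ge1}c_ls^l$ near zero. Then there is a number $\sigma\in(0,24m/M)$ such that*

(i) *$c_j\le-\sigma^{-j}/J$ for some $j\le J$;*

(ii) *$\log\varphi$ is analytic on $|s|\le\sigma/e$, with $|\log\varphi|\le25m$ there.*

**Proof.** Let $G(s)=\sum_{l\le J}c_ls^l=G_+(s)-G_-(s)$, where $G_\pm$ has coefficients $\max(\pm c_l,0)$. Define $\sigma>0$ by $G_-(\sigma)=1$, with $\sigma=\infty$ if $G_-=0$. Put $u=\min(\sigma,24m/M)$.

The series $e^{G_+}$ and $\varphi e^{G_-}$ have non-negative coefficients, and these agree up to order $J$. Hence
$$G_+(u)\le\varphi(u)e^{G_-(u)}\le e^{24m+1}.$$
The entire function $V=\varphi'-G'\varphi$ is $O(s^J)$ at zero. On $|s|=u$ it satisfies
$$u|V(s)|\le24m\,e^{24m}+J(e^{24m+1}+1)e^{24m}\le e^{72m}.$$
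By Schwarz's lemma, $u|V|\le e^{-72m}$ on $|s|\le u/e$. On the positive axis $\varphi\ge1$ and $(\log\varphi-G)'=V/\varphi$. Therefore
$$\log\varphi(s)-1\le G_+(s)\le\log\varphi(s)+2,\qquad0\le s\le u/e. \tag{3.3}$$

It follows that $|G|\le24m/e+3\le24m$ on the whole disc $|s|\le u/e$. Integrating $(\varphi e^{-G})'=Ve^{-G}$ gives $|\varphi e^{-G}-1|\le e^{-48m}$ there. So $\varphi$ has no zeros in this disc, and $|\log\varphi|\le25m$.

It remains to show that $\sigma<24m/M$, since then $u=\sigma$, and (i) follows from $G_-(\sigma)=1$. Suppose instead that $u=24m/M$, and take $s=4m/M$, so that $2s\le u/e$. Since $e^{sM}/n\le\varphi(s)$ and $\varphi(2s)\le e^{2sM}$, (3.3) gives
$$G_+(s)\ge3m-1,\qquad G_+(2s)\le8m+2.$$
But $G_+$ has non-negative coefficients, and $c_1s=\bar X_ns\le m$. Hence
$$G_+(2s)\ge4G_+(s)-2c_1s\ge10m-4.$$
This is a contradiction for $m\ge4$. □

**Proof of Theorem 3.1.** Take $m,J,\sigma,j$ from Lemma 3.3 and put $\sigma_1=\max(\sigma,e)$. As $M\ge1$, we have $\sigma_1\le24m\le m^4$. We first show that
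$$\|r\|_w\ge\sigma_1^{-C_1m}. \tag{3.4}$$

Let $q\ge J$ and take $v_j$ from Lemma 2.2. We have $\tilde g_n(t)=\sum_lc_l(it)^l$, with $|c_l|\le n\delta^{-l}$ by Cauchy's estimate. Since $\tau\le\delta/e$,
$$\Big|\int\tilde g_nv_j-j!\,c_j\Big|\le ne^{-2q}\|v_j\|_2.$$
On the other hand, $\int(L\hat k_n)v_j\ge0$ by (2.5). As $c_j$ is negative, the Cauchy–Schwarz inequality yields
$$w_0^{-1/2}\|r\|_w\ge\frac{j!\,|c_j|}{\|v_j\|_2}-ne^{-2q}\ge\frac\tau{8qJ}\Big(\frac{\tau J}{8eq\sigma_1}\Big)^J-e^{m-2q}.$$
In the last step we used that $j!\,(\tau/(8q))^j$ decreases in $j\le J$. Take $q=\lceil AJ\log\sigma_1\rceil$ with $A\ge1$. The first term on the right is at least $(A\sigma_1)^{-CJ}$, and the second is at most $e^m\sigma_1^{-2AJ}$. A sufficiently large constant $A$ gives (3.4).

Now apply Lemma 3.2 with $k=0$ and $D=\lceil A'T\log(eT)\,m\rceil$. For large $A'$,
$$(CT/D)^D\|\tilde g_n\|_\infty\le nm^{-D}\le n\sigma_1^{-D/4}.$$
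To bound $E_D(\tilde g_n)$, we distinguish two cases.

If $\sigma\ge(2eT)^2$, the Taylor polynomial and Lemma 3.3(ii) give $E_D(\tilde g_n)\le25m\,\sigma_1^{-D/2}$.

Otherwise $\sigma_1\le(eT)^4$, and we use Bernstein's theorem (Trefethen 2013, Theorem 8.2). It states that a function analytic and bounded by $1$ inside the ellipse with foci $\pm T$ and semi-axis sum $\beta T$ satisfies $E_D\le2\beta^{-D}/(\beta-1)$. The rectangle $\Omega_T$ contains such an ellipse with $\beta\ge1+\delta/T$. Therefore
$$E_D(\tilde g_n)\le\frac{2nT}\delta\,e^{-\delta D/(2T)}\le\frac{2nT}\delta(eT)^{-\delta A'm/2}.$$

In both cases, if the constant $A'$ is large enough, the right-hand side of (3.1) is smaller than $\sigma_1^{-C_1m}$. By (3.4), $N(\hat k_n,b)<2D$. □

## 4. Lower bounds

**Theorem 4.1.** *Assume* (S), (E) *and* (D). *Then, for every $\varepsilon>0$, w.h.p.*
$$\|\hat k_n-k_0\|_\mu\ge\frac c{\log n},\qquad\|\hat F_n-F_0\|_\infty\ge n^{-\varepsilon}.$$
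*If $\alpha=k_0(0+)<\infty$, then w.h.p. $\|\hat F_n-F_0\|_\infty\ge c(\log n)^{-2-\alpha}$.*

The link with Theorem 3.1 is the following approximation lemma.

**Lemma 4.2.** *Assume* (D). *There are $0<a<b$ such that, for all $N\ge1$ and all $k\in K_R$ with $N(k,b)\le N$,*
$$\int_a^b|k-k_0|\,dx\ge\frac cN,\qquad\|F_k-F_0\|_\infty\ge\frac c{N^2}\min_{|u|\le CN}|\psi_0(u+i)|. \tag{4.1}$$

**Proof.** Around a density point of the set in (D), choose $0<a<a_1<b$ and $\beta>0$ with two properties. First, $k_0(a)<k_R(b)$. Second, $S=\{x\in(a_1,b):k_0'(x)\le-\beta\}$ has Lebesgue measure $|S|>0$.

If $k(a_1)\ge k_R(b)$, then $k-k_0\ge k_R(b)-k_0(a)$ on $(a,a_1)$, and the first inequality holds. Otherwise $(a_1,b)$ splits into at most $N+1$ intervals $I$ on which $k$ is constant. Since $k_0(x)-k_0(y)\ge\beta|S\cap(x,y)|$ for $x<y$,
$$\int_I|k-k_0|\ge\frac1{2|S\cap I|}\iint_{(S\cap I)^2}|k_0(x)-k_0(y)|\,dx\,dy\ge\frac\beta6|S\cap I|^2$$
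whenever $|S\cap I|>0$. The sum over $I$ is at least $\beta|S|^2/(6(N+1))$. This proves the first inequality.

For the second, put $\epsilon=\|F_k-F_0\|_\infty$. Differentiating $\exp(Lk)$ at points of the upper half-plane and inverting the transform gives the identity
$$xF_k(x)-\int_0^xF_k(y)\,dy=(k*F_k)(x),\qquad x>0.$$
Subtract the same identity for $k_0$. Since $\int_0^xk_R\le C(1+x)$, we obtain
$$|((k-k_0)*F_0)(x)|\le C\epsilon(1+x).$$
Let $f(x)=e^{-x}(k-k_0)(x)\mathbf 1_{\{x>0\}}$. The Fourier transform of $e^{-x}F_0(x)$ is $\psi_0(u+i)/(1-iu)$. Hence, by Plancherel's theorem, for $U\ge1$,
$$\|f*\kappa_U\|_2\le\frac{C\epsilon U}{\min_{|u|\le U}|\psi_0(u+i)|}.$$
The envelope bounds both $\|f\|_1$ and the variation of $f$ on $[a/2,\infty)$. Thus $\int_a^b|f(x)-f(x-z)|\,dx\le C|z|$ for all $z$, and so $\int_a^b|f-f*\kappa_U|\le C/U$. Take $U$ to be a large multiple of $N$. The first inequality in (4.1) then forces $\|f*\kappa_U\|_2\ge c/N$, and the second follows. □

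**Proof of Theorem 4.1.** By Lemma 2.1(i) and Theorem 3.1, $N(\hat k_n,b)\le C\log n$ w.h.p. So Lemma 4.2 applies with $N=C\log n$. It remains to note that
$$\log\frac{\psi_0(i)}{|\psi_0(u+i)|}=\int_0^\infty(1-\cos ux)e^{-x}\frac{k_0(x)}x\,dx.$$
This is $o(|u|)$ as $|u|\to\infty$, by dominated convergence. If $k_0\le\alpha$, it is at most $\frac\alpha2\log(1+u^2)$. □

## 5. Upper bounds

The upper bounds come from a comparison of moments, in the spirit of Wu and Yang (2020).

**Theorem 5.1.** *Assume* (S′) *and* (E). *Then w.h.p.*
$$\|\hat k_n-k_0\|_\mu\le C\int_0^\infty\frac{k_0(x)}{1+U_n\sqrt x}\,dx \tag{5.1}$$
*with $U_n=\sqrt{\log n}$. If $k_0$ has bounded support, then* (5.1) *holds with $U_n=\log n/\log\log n$.*

**Proof.** Write $k=\hat k_n$. In the general case take $q=\lfloor c_1\log n\rfloor$ and $U=c_2\sqrt q$. If $k_0$ vanishes beyond $B$, take $q=\lfloor\log n/(4\log\log n)\rfloor$ and $U=c_2q$. Here $c_1$ and $c_2$ are small constants.

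*Step 1: moments.* We have $\|Lk-g_0\|_w\le2\|\tilde g_n-g_0\|_w=O_P(n^{-1/2})$. By Lemma 2.2, w.h.p.
$$\Big|\int x^j\chi_q(k-k_0)\,dx\Big|\le n^{-1/3}\Big(\frac{8q}\tau\Big)^{j+2}\quad(0\le j<q),\qquad\Big|\int(1-\chi_q)\,d(\nu_k-\nu_0)\Big|\le n^{-1/3}\frac{8q}\tau. \tag{5.2}$$
Put $J=q-1$ and expand $\cos(u\sqrt x)$ up to the power $x^{J-1}$. The remainder is at most $(u^2x)^J/(2J)!$. For $|u|\le U$ we obtain
$$\Big|\int\cos(u\sqrt x)\chi_q(k-k_0)\,dx\Big|\le n^{-1/3}\sum_{j\le J}\Big(\frac{8q}\tau\Big)^{j+2}\frac{U^{2j}}{(2j)!}+\frac{2U^{2J}}{(2J)!}\int x^Jk_0\,dx.$$
In the general case the sum is at most $Cq^2\exp(U\sqrt{8q/\tau})\le Ce^{Cq}$, and $\int x^Jk_0\le CJ!\,\delta^{-J}$. In the bounded case the sum is at most $(8q/\tau)^{q+1}e^U=n^{1/4+o(1)}$, and $\int x^Jk_0\le CB^J$. In both cases the right-hand side is at most $Ce^{-q}$, provided $c_1$ and $c_2$ are small.

*Step 2: truncation.* By (2.4), $1-\chi_q(x)\le3^{-q}\min(1,x)$ for $0<x\le1/(2h)$. Together with (E) and (5.2), this gives $\int(1-\chi_q)\,d\nu_k\le Ce^{-cq}$. For $x\ge\pi/h$ we have $\chi_q(x)\le1/2$ and $x\chi_q(x)\le\pi/h$. Hence $\nu_k(\pi/h,\infty)$ and $\int_{\pi/h}^\infty\chi_qk\,dx$ are also at most $Ce^{-cq}$. The same bounds hold for $k_0$.

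Define $k^*=k\chi_q\mathbf 1_{(0,\pi/h)}$, and define $k_0^*$ likewise. These functions are decreasing, and
$$\|k-k^*\|_\mu+\|k_0-k_0^*\|_\mu+\sup_{|u|\le U}\Big|\int\cos(u\sqrt x)(k^*-k_0^*)\,dx\Big|\le Ce^{-cq}. \tag{5.3}$$

*Step 3: smoothing.* Put $H(z)=|z|k^*(z^2)$ and $H_0(z)=|z|k_0^*(z^2)$ for $z\in\mathbb R$. Then $\|H-H_0\|_1=\|k^*-k_0^*\|_1$, and the integral in (5.3) is the Fourier transform of $H-H_0$. Therefore
$$\|(H-H_0)*\kappa_U\|_2\le Ce^{-cq}. \tag{5.4}$$

Let $\omega(z)=1/(1+U|z|)$. Since $k^*$ is decreasing, $H$ is a positive mixture of the functions $|z|\mathbf 1_{\{|z|<s\}}$. Such a function has integral $s^2$ and variation $4s$. Convolution with $\kappa_U$ thus changes it in $L^1$ by at most $C\min(s^2,s/U)\le C\int_{-s}^s\omega(z)|z|\,dz$. Consequently
$$\|H-H*\kappa_U\|_1\le C\int\omega H,$$
and the same holds for $H_0$.

The ratio $\omega(z-t)/\omega(z)$ lies between $(1+U|t|)^{-1}$ and $1+U|t|$, so $c\omega\le\omega*\kappa_U\le C\omega$. By (5.4),
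$$\int\omega H\le C\int\omega\,(H*\kappa_U)\le C\int\omega H_0+Ce^{-cq}.$$
Finally, $H-H_0$ is supported in an interval of length $O(\sqrt q)$. Using (5.4) once more, we find
$$\|H-H_0\|_1\le C\int\omega H_0+Ce^{-cq}\le C\int\frac{k_0(x)}{1+U\sqrt x}\,dx+Ce^{-cq}.$$
The last integral is at least $c/U$, so it absorbs the exponential terms here and in (5.3). □

## 6. The exact rate for bounded jumps

In this section $B=\sup\{x:k_0(x)>0\}$ is finite, and $d=d_n=\lceil\log n/\log\log n\rceil$.

**Theorem 6.1.** *Assume* (S′) *and* (D), *and let $k_0$ have bounded support. Then, for each $b>0$, w.h.p. $N(\hat k_n,b)\le Cd_n$ and $\|\hat k_n-k_0\|_\mu\ge c/d_n$. If also $\int x^{-1/2}k_0(x)\,dx<\infty$, as is the case when $Z$ is compound Poisson, then w.h.p.*
$$c\,\frac{\log\log n}{\log n}\le\|\hat k_n-k_0\|_\mu\le C\,\frac{\log\log n}{\log n},$$
*and $N(\hat k_n,b)\ge cd_n$ for every sufficiently large $b$.*

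The bound (3.4) is too weak for this purpose. We need to know that the residual is almost as large as the sampling noise itself.

The idea comes from the ridge property of analytic characteristic functions (Lukacs 1970, Chapter 7). Along a horizontal line, the transform of a positive measure is largest on the imaginary axis. The noise $\xi$ has $\psi_0$ in its denominator, and so it behaves in the opposite way.

Define
$$Q(u)=\tfrac12\int(e^{ux}-1)^2\,\nu_0(dx).$$
Then $Q'(u)=\int x(e^{ux}-1)^2\,d\nu_0+\int x(e^{ux}-1)\,d\nu_0$, and the second term is at most $2Q(u)/u$. As $u\to\infty$, the probability measures proportional to $(e^{ux}-1)^2\nu_0(dx)$ concentrate at $B$. Hence
$$Q'(u)/Q(u)\to2B. \tag{6.1}$$

Fix $A$ with $3/A+e^{-B}<1$. Define $y=y_n$ and $q=q_n$ by
$$yQ(y)=Ad,\qquad q=\lceil2Ae^{6B}d\rceil,$$
and write $Q_n=Q(y)$. By (6.1), $y\sim(\log\log n)/(2B)$. Hence $y=o(Q_n)$, $Q_n=o(y^{-1}\log n)$ and $(Cy)^q=n^{o(1)}$. For large $n$ we also have
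$$Q(y-1)\le e^{-B}Q_n,\qquad Q(y+2)\le e^{6B}Q_n. \tag{6.2}$$

**Lemma 6.2.** *Under* (S′),
$$E|\xi(z)|^2\le Cn^{-1}e^{2Q(|z|)},\qquad z\in\mathbb C, \tag{6.3}$$
*whereas $\sqrt n\,e^{-Q_n}|\xi(\tau-iy)|\to\infty$ in probability.*

**Proof.** Since the jumps are bounded, (2.3) holds for all $z$. By convexity, $|\gamma_j(z)|\le2\theta^jQ(|z|)$, and $|e^{\gamma_j(z)}-1|\le\theta^{j-1}e^{2\theta Q(|z|)}$ for $j\ge1$. Thus
$$nE|\xi(z)|^2=e^{\gamma_0(z)}+O\big(e^{2\theta Q(|z|)}\big),$$
which gives (6.3).

Now let $z=\tau-iy$. Then $Q(|z|)\sim Q_n$ by (6.1), and
$$\gamma_0(z)=2Q_n+2\Gamma_n,\qquad\Gamma_n=\int e^{yx}(1-\cos\tau x)\,\nu_0(dx)\to\infty.$$
Hence $nE|\xi(z)|^2\sim e^{2Q_n+2\Gamma_n}$. To pass from variance to probability we use a normal approximation.

For $t\ge0$ we have $e^t-1\le2t+(e^t-1)^2$ and $e^{2t}-1=(e^t-1)^2+2(e^t-1)$. With (6.2) this gives $\int(e^{(2y+1)x}-1)\,d\nu_0=O(Q_n)$. Therefore
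$$Ee^{(2y+1)X_1}\le e^{CQ_n},\qquad|\psi_0(z)|^{-1}\le e^{CQ_n}. \tag{6.4}$$

Extend $(X_j)$ to a two-sided stationary sequence, and choose an integer $1\le\ell=O(\log n)$ with $\theta^\ell\le1/n$. Put
$$Y_j=\sum_{l=0}^{\ell-1}\theta^lW_{j-l},\qquad\zeta_j=\frac{e^{izY_j}-Ee^{izY_j}}{\psi_0(z)}.$$
Then $X_j=Y_j+\theta^\ell X_{j-\ell}$, with independent non-negative summands. By (6.4), the difference $\xi(z)-n^{-1}\sum_j\zeta_j$ has $L^2(P)$-norm at most $Cye^{CQ_n}/n=n^{-1+o(1)}$. So, for large $n$, either the real or the imaginary part of $\sum_j\zeta_j$ has variance at least $ne^{2Q_n+2\Gamma_n}/3$.

We apply Theorem 2.6 of Chen and Shao (2004) to that part. It states that, for $2<p\le3$, a sum of centred $\ell$-dependent variables $\zeta'_j$ with total variance one is within Kolmogorov distance $75(10\ell+1)^{p-1}\sum_jE|\zeta_j'|^p$ of the standard normal law. Take $p=2+1/y$. By (6.4), $E|\zeta_j|^p\le e^{CQ_n}$. After standardization, the distance is therefore at most
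$$C\ell^2\exp\Big(CQ_n-\frac{\log n}{2y}\Big)\to0.$$
Thus $\sqrt n\,|\xi(z)|\ge e^{Q_n+\Gamma_n/2}$ w.h.p. □

**Proposition 6.3.** *Assume* (S′), *and let $k_0$ have bounded support. Then $\|r\|_w\ge n^{-1/2}(Cy)^{-q}$ w.h.p.*

**Proof.** With $v_j$ as in Lemma 2.2, set
$$v=\sum_{d<j\le q}\frac{y^j}{j!}v_j,\qquad f(x)=\chi_q(x)\sum_{d<j\le q}\frac{(yx)^j}{j!},\qquad I_s(g)=\int g(s+t)v(t)\,dt.$$
Then $\|v\|_2\le y^q(8q/\tau)e^{8q/\tau}\le(Cy)^q$. By (2.5), $I_s(Lk)=\int e^{isx}f\,d\nu_k$. Since $f\ge0$ on $(0,\infty)$,
$$|I_\tau(Lk)|\le I_0(Lk),\qquad k\in K. \tag{6.5}$$
We show that the noise violates this inequality, and that the signal is too small to compensate.

For the signal,
$$|I_s(g_0)|\le\int f\,d\nu_0\le C\sum_{j>d}\frac{(yB)^j}{j!}=n^{-1+o(1)}.$$

For the noise, let $s\in\{0,\tau\}$ and write $\xi(s+t)=\sum_la_lt^l$. By Lemma 2.2,
$$I_s(\xi)-\xi(s-iy)=-\sum_{l\le d}a_l(-iy)^l-\sum_{l>q}a_l(-iy)^l+\sum_{l>2q}a_l\int t^lv(t)\,dt.$$
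Cauchy's formula and (6.3) give $\|a_l\|_{L^2(P)}\le Cn^{-1/2}e^{Q(u+1)}u^{-l}$ for every $u>0$. Use $u=y-2$ in the first and third sums, and $u=y+1$ in the second. By (6.2), the $L^2(P)$-norms of the three sums are at most $Cn^{-1/2}$ times, respectively,
$$(d+1)\exp\Big(\frac{3d}y+e^{-B}Q_n\Big),\qquad(y+1)\exp\Big(e^{6B}Q_n-\frac q{y+1}\Big),\qquad e^{Q_n}\frac{(Cy)^q}{(y-2)^{2q}}.$$
Recall that $d/y=Q_n/A$. By the choice of $A$ and $q$, each of these quantities is $o(e^{Q_n})$. Lemma 6.2 now shows that
$$\sqrt n\,e^{-Q_n}\big(|I_\tau(\xi)|-|I_0(\xi)|\big)\to\infty\quad\text{in probability}. \tag{6.6}$$

Uniformly on $[-T,T]$ we have $L\hat k_n=g_0+\xi-r+O_P(1/n)$. Inserting this into (6.5) and using (2.1) gives
$$|I_\tau(\xi)|-|I_0(\xi)|\le n^{-1+o(1)}+C\|v\|_2\big(\|r\|_w+O_P(1/n)\big).$$
Since $\|v\|_2\le(Cy)^q=n^{o(1)}$, the result follows from (6.6). □

**Proof of Theorem 6.1.** Cauchy's formula on the circle $|z|=y$ and (6.3) give
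$$\sup_{|z|\le y/2}|\xi(z)|=O_P(n^{-1/2}e^{Q_n})=o_P(1).$$
So w.h.p. $\eta=\tilde g_n-g_0=\log(1+\xi)$ is analytic on this disc and obeys the same bound. Its Taylor polynomial shows that
$$E_{2q}(\eta)=O_P\big(n^{-1/2}e^{Q_n}(2T/y)^{2q}\big).$$

Apply Lemma 3.2 with $k=k_0$ and $D=2q$. Since $Q_n=o(q)$ and $y=o(q)$, the right-hand side of (3.1) is $O_P(n^{-1/2}(C/y)^{2q})$. As $y\to\infty$, this is of smaller order than the lower bound in Proposition 6.3. Hence $N(\hat k_n,b)<4q\le Cd_n$ w.h.p.

Lemma 4.2 gives the lower bound on the error, and Theorem 5.1 gives the upper bound. The upper bound and Lemma 4.2 together give $N(\hat k_n,b)\ge cd_n$. □

## 7. Applications and examples

### 7.1. Three marginal distributions

Take the envelope $k_R(x)=R/(4\sqrt x)$ suggested by JMV, with $R$ so large that $k_0<k_R$. Assume (S′). All bounds below hold w.h.p.

**Example 7.1.** (i) For a gamma marginal, $k_0(x)=\alpha e^{-\beta x}$, and
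$$\frac c{\log n}\le\|\hat k_n-k_0\|_\mu\le\frac C{\sqrt{\log n}},\qquad\|\hat F_n-F_0\|_\infty\ge\frac c{(\log n)^{2+\alpha}}.$$

(ii) For an inverse Gaussian marginal, $k_0(x)$ is proportional to $x^{-1/2}e^{-\beta x}$ with $\beta>0$. The error of $\hat k_n$ lies between $c/\log n$ and $C\log\log n/\sqrt{\log n}$, and $\hat F_n$ has no polynomial rate.

(iii) If $Z$ is compound Poisson with jumps uniform on $(0,1)$, then $k_0(x)=\alpha(1-x)_+$. The error of $\hat k_n$ is of exact order $\log\log n/\log n$.

### 7.2. The sieved estimator

For computation, JMV drop the envelope and minimize over decreasing step functions with jumps on a finite grid. They use the support-reduction algorithm of Groeneboom *et al.* (2008). Denote the minimizer by $\check k_n$. Refining the grid does not remove the lower bound.

**Corollary 7.1.** *Assume* (S) *and* (E), *and suppose that $k_0'$ is not zero almost everywhere. Let $b>0$. For any sequence of grids, w.h.p. $\check k_n$ has at most $C\log n$ jumps in $(0,b]$, and $\|\check k_n-k_0\|_\mu\ge c/\log n$.*

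**Proof.** Define $r$, $\Phi$ and $\Lambda$ from $\check k_n$ as before. The size of each jump can be varied in both directions, so $\Lambda$ vanishes at each jump point. Also $\Lambda(0)=0$. By Rolle's theorem, $\Phi$ has at least as many zeros in $(0,b)$ as $\check k_n$ has jumps in $(0,b]$.

Inequality (2.2) still holds with $k=0$. So the proofs of Lemma 3.2, for $k=0$, and of Theorem 3.1 apply and bound the number of all jumps in $(0,b]$. The step-function estimate in the proof of Lemma 4.2 then gives the bound on the error. □

### 7.3. Weights with growing support

In their simulations JMV choose the support of $w$ from the data. Theorem 3.1 is deterministic and uniform over the weights in (2.1), so it also applies to such choices.

**Corollary 7.2.** *Assume* (S′), (E) *and* (D), *and let $k_0$ be bounded. Let the weights $w_n$, possibly data-dependent, satisfy* (2.1) *with fixed $\tau$ and $w_0$ and with deterministic $T=T_n=n^{o(1)}$. Then, for every $\varepsilon>0$, w.h.p.*
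$$\|\hat k_n-k_0\|_\mu\ge\frac c{T_n\log(eT_n)\log n},\qquad\|\hat F_n-F_0\|_\infty\ge n^{-\varepsilon}.$$

**Proof.** By Lemma 2.1(iii), w.h.p. $|\xi|\le1/2$ on $\Omega_{T_n}$, and then $|\tilde g_n|\le CT_n\le n$ there. Apply Lemma 2.1(i), Theorem 3.1 and Lemma 4.2. For $\hat F_n$, use the bound $|\psi_0(u+i)|\ge c(1+|u|)^{-\alpha}$ from the proof of Theorem 4.1. □

**Remark 7.1.** We have not determined the exact order of the error in Example 7.1(i) and (ii). Our results also do not cover drivers without an exponential moment, such as stable subordinators, and Corollary 7.2 does not cover supports that grow like a power of $n$.

## Appendix

**Proof of Lemma 2.1.** Let $\Omega'_T$ be the $\delta$-neighbourhood of $\Omega_T$. By the mean value property on discs of radius $\delta$,
$$\sup_{\Omega_T}|\xi|^p\le\frac1{\pi\delta^2}\iint_{\Omega_T'}|\xi|^p,\qquad p=1,2. \tag{A.1}$$

(i) Let $\mathbb P_n$ be the empirical measure. By (S), $E|\mathbb P_nf-\pi_0f|\to0$ for every trigonometric polynomial $f$. These functions are dense in $L^1(\pi_0)$, and $E|\mathbb P_nf|\le\pi_0|f|$. The convergence therefore extends to all $f\in L^1(\pi_0)$.

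Taking $f(x)=e^{izx}$ shows that $E|\xi(z)|\to0$ boundedly on $\Omega_T'$, and (A.1) gives the first claim. For the second, take $f(x)=x$ and $f=\mathbf 1_{(a,\infty)}$ with $a$ large. Here we use that $\pi_0$ has unbounded support (Sato 1999, Section 24).

(ii) For $j\ge0$, the variable $X_{j+1}-\theta^jX_1$ is independent of $X_1$ and has characteristic function $\psi_0(z)/\psi_0(\theta^jz)$. Hence
$$\frac{E\big[e^{izX_{j+1}}\overline{e^{izX_1}}\big]}{|\psi_0(z)|^2}=\exp\big\{g_0(\theta^jz-\bar z)-g_0(\theta^jz)-g_0(-\bar z)\big\}=e^{\gamma_j(z)},$$
which proves (2.3).

For $|\Im z|\le2\delta$ we have $|e^{izx}-1|\le\min(2,|z|x)e^{2\delta x}$. So $|\gamma_j(z)|\le C\theta^j|z|$, by (E). It follows that $E|\xi(z)|^2\le C/(n(1-\theta))$ on $\Omega_T'$, with $C$ independent of $\theta$, and (A.1) applies. The same bound shows that (S′) implies (S). With $\theta=e^{-\lambda\Delta_n}$, it also gives (S) when $\Delta_n\to0$ and $n\Delta_n\to\infty$.

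(iii) If $k_0$ is bounded, the same estimate for $|e^{izx}-1|$ also gives $|\gamma_j(z)|\le C\log(2+|z|)$. Therefore
$$|e^{\gamma_j(z)}-1|\le|\gamma_j(z)|e^{|\gamma_j(z)|}\le C\theta^j(2+|z|)^C.$$
The claim follows from (2.3) and (A.1). □

## References

Barndorff-Nielsen, O.E. and Shephard, N. (2001) Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. *J. Roy. Statist. Soc. Ser. B*, **63**, 167–241.

Chen, L.H.Y. and Shao, Q.-M. (2004) Normal approximation under local dependence. *Ann. Probab.*, **32**, 1985–2028.

Daubechies, I. (1988) Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.*, **41**, 909–996.

Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2008) The support reduction algorithm for computing non-parametric function estimates in mixture models. *Scand. J. Statist.*, **35**, 385–399.

Han, Y., Shen, Y. and Wu, Y. (2026) Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

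Ilhe, P., Moulines, É., Roueff, F. and Souloumiac, A. (2015) Nonparametric estimation of mark's distribution of an exponential shot-noise process. *Electron. J. Statist.*, **9**, 3098–3123.

Jongbloed, G. and van der Meulen, F.H. (2006) Parametric estimation for subordinators and induced OU processes. *Scand. J. Statist.*, **33**, 825–847.

Jongbloed, G., van der Meulen, F.H. and van der Vaart, A.W. (2005) Nonparametric inference for Lévy-driven Ornstein–Uhlenbeck processes. *Bernoulli*, **11**, 759–791.

Kurisu, D. (2019) Nonparametric inference on Lévy measures of compound Poisson-driven Ornstein–Uhlenbeck processes under macroscopic discrete observations. *Electron. J. Statist.*, **13**, 2521–2565.

Lindsay, B.G. (1983) The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, **11**, 86–94.

Lukacs, E. (1970) *Characteristic Functions* (2nd edition). London: Griffin.

Neumann, M.H. and Reiß, M. (2009) Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli*, **15**, 223–248.

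Polyanskiy, Y. and Wu, Y. (2020) Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Sato, K. (1999) *Lévy Processes and Infinitely Divisible Distributions*. Cambridge: Cambridge University Press.

Trefethen, L.N. (2013) *Approximation Theory and Approximation Practice*. Philadelphia: SIAM.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.
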